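# Conversion Rules Are Closed Axioms: Conservativity with Unique Identity Proofs and without Function Extensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel can identify the proofs of a proposition by a conversion rule, as Lean does, or by an axiom $\mathsf{irrel}$, as Will's Eigenius kernel does. Whether the two designs prove the same theorems is an instance of a basic question: what does an added conversion rule prove? The general answers descend from Hofmann's conservativity theorem and assume function extensionality.

We answer the question without that assumption, for type theories with a universe hierarchy, $\Pi$-, $\Sigma$- and identity types, and uniqueness of identity proofs. Extensions are taken in fully annotated syntax. First, equality reflection for *closed* proofs is conservative. Second, adding $\Gamma\vdash a\equiv b$ to conversion proves exactly what the axiom $\mathsf{Id}\,(\lambda\Gamma.a)\,(\lambda\Gamma.b)$ proves. Hence an equation is conservative if and only if this axiom is a theorem, and there is a greatest conservative conversion. Third, definitional proof irrelevance is conservative over every Eigenius environment that declares $\mathsf{irrel}$. Finally, assuming Grothendieck universes, we show that it is exactly the greatest conservative conversion of the non-cumulative Calculus of Inductive Constructions with typed conversion and $\mathsf{irrel}$ as its only axiom.

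## 1 Introduction & Motivation

An equation placed in conversion is used silently, in types and under binders. An equation stated as an axiom must be invoked by a term, which records its use. Kernel designers regularly choose between the two, and they need to know whether the choice changes what can be proved.

### 1.1 Definitional vs. Witnessed Equations

Kernels with strict propositions [7, 13, 22] contain the rule

$$\frac{\Gamma\vdash P:\mathsf{Prop}\qquad \Gamma\vdash p:P\qquad \Gamma\vdash p':P}{\Gamma\vdash p\equiv p':P}\ \text{(Def-PI)}.$$

Together with large elimination of identity and accessibility proofs, this rule destroys normalization and decidability [1, 7]. It also conflates independent derivations of a claim. Will [23] therefore builds the Eigenius kernel on untyped $\beta\delta\iota$-conversion and the axiom

$$\mathsf{irrel}:\Pi P{:}\mathsf{Prop}.\ \Pi p,p'{:}P.\ \mathsf{Id}\,P\,p\,p'.$$

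That paper proves consistency, but does not determine whether the replacement loses theorems.

The standard tool for such questions is Hofmann's theorem [14]: equality reflection is conservative over intensional type theory with uniqueness of identity proofs (UIP) and function extensionality. Eigenius does not assume extensionality. One cannot simply delete that hypothesis, because reflection implies it. The known translations also use it for a structural reason: conversion passes under $\lambda$, and propositional equality does not.

### 1.2 Motivating Example: Unfolding a Recursion under a Binder

Let $w:\Pi x{:}A.\,\mathsf{Acc}\,R\,x$ be an opaque termination proof. Let $F$ be defined by recursion on accessibility, so that $F\,x\,(\mathsf{intro}\,x\,h)\equiv f\,x\,(\lambda y\,r.\,F\,y\,(h\,y\,r))$. Def-PI gives

$$\lambda x.\,F\,x\,(w\,x)\ \equiv\ \lambda x.\,f\,x\,(\lambda y\,r.\,F\,y\,(w\,y)).$$

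Applying $\mathsf{irrel}$ to $w\,x$ proves only that these functions agree pointwise. But we can apply it outside the binder instead. The terms $w$ and $\lambda x.\,\mathsf{intro}\,x\,(\lambda y\,r.\,w\,y)$ prove the same proposition, and the map $z\mapsto\lambda x.\,F\,x\,(z\,x)$ sends them to the two functions above.

*Why this is not yet a translation.* If $g:T\,p\to\mathsf{Nat}$ and $c:T\,p'$, then $g\,c$ needs Def-PI even to be well typed. Repairing it inserts a transport. Different occurrences of one term can receive different transports, and the results must then be compared under binders whose own types have been repaired.

*How we resolve it.* We never compare open terms. Using universes, we turn a whole judgment, including its context, into a tuple of closed terms. Two judgments are identified when their tuples are provably equal. The central lemma shows that two identified lists of premises are instances of a single well-typed family, at provably equal closed parameters. Every typing rule therefore respects the identification, including the rules with binders.

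### 1.3 Contributions & Road Map

Section 2 presents type theories as algebras and shows that Eigenius is one.

- **Closed Reflection (§3).** A theory maps conservatively to one in which every closed identity proof is reflexivity if and only if it satisfies UIP for closed proofs (Theorem 3.6). The proof uses no extensionality, $\eta$, normalization or injectivity of type formers.
- **Conversion Rules as Axioms (§4).** Under UIP, each conversion rule has exactly the strength of one closed axiom (Theorem 4.1). Hofmann's theorem for these theories is a corollary. Def-PI is conservative over Eigenius with $\mathsf{irrel}$, whatever other axioms are declared (Theorem 4.3). Over a consistent environment with accessibility, its elimination admits no computable size bound for a terminating checker (Proposition 4.4).
- **Exactness (§5).** In the non-cumulative calculus with typed conversion and no axiom but $\mathsf{irrel}$, two terms are convertible under Def-PI exactly when their $\lambda$-closures are provably equal without it (Theorem 5.1, which assumes Grothendieck universes). Function extensionality is unprovable there, so Hofmann's theorem does not apply.

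Throughout, an extended theory is *fully annotated*: an application records the domain and codomain of its function, and subsumption is an explicit coercion. Annotations are the usual setting for eliminating reflection [24]. The base theory may be unannotated, as Eigenius is.

## 2 Kernel Algebras & Equational Extensions

### 2.1 Kernel Algebras

Fix functions $\ell_\Pi,\ell_\Sigma:\mathbb N^2\to\mathbb N$ and $\ell_{\mathsf{Id}}:\mathbb N\to\mathbb N$. For Eigenius they are $\mathsf{imax}$, $\max$ and $0$, where $\mathsf{imax}(m,0)=0$ and $\mathsf{imax}(m,n)=\max(m,n)$ for $n>0$. For predicative Martin-Löf type theory they are $\max$, $\max$ and the identity.

**Definition 2.1 (Kernel algebra).** A *kernel algebra* is a category with families [11] in which each type has a level in $\mathbb N$, and each context is uniquely an iterated extension of the empty context $\diamond$. It has the following structure, stable under substitution. Here $A$ has level $m$, and $B$ has level $n$ over $x:A$.

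1. A type $\mathsf{Sort}\,n$ of level $n+1$, with a bijection (left implicit) between its terms and the types of level $n$.
2. A type $\Pi x{:}A.B$ of level $\ell_\Pi(m,n)$, with abstraction, application and $(\lambda x.b)\,a=b[a/x]$.
3. A type $\Sigma x{:}A.B$ of level $\ell_\Sigma(m,n)$, with pairing, projections, $\mathsf{fst}\langle a,b\rangle=a$ and $\mathsf{snd}\langle a,b\rangle=b$.
4. A type $\mathsf{Id}\,A\,a\,b$ of level $\ell_{\mathsf{Id}}(m)$, with $\mathsf{refl}$ and the based eliminator $\mathsf J$ for motives of every level, computing on $\mathsf{refl}$.

No $\eta$-law is required. *Morphisms* preserve all of this structure strictly.

Equality $=$ in an algebra represents conversion. We use named variables, and write $\Pi\Gamma.A$ and $\lambda\Gamma.a$ for iterated products and abstractions. A type or term is *closed* if its context is $\diamond$. Closed terms $a,b:A$ are *provably equal* if $\mathsf{Id}\,A\,a\,b$ has a closed term.

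*Items and premises.* An *item* is a context, type, term or substitution. Its *kind* records which of the four it is, the levels of the entries of its context or contexts, and the level of its type if it is a type or term. Its *boundary* $\partial c$ is:

- empty, for a context;
- its context, for a type;
- its type (with that type's context), for a term;
- the pair of its source and target, for a substitution.

Kernel algebras are the models of a generalized algebraic theory [9] with one sort for each kind. Unique decomposition of contexts is expressed by operations inverse to context extension and an equation making $\diamond$ unique. We list the operations and equations so that each refers only to earlier ones.

Each operation or equation has a *premise list* $v_1,\dots,v_r$. The premise $v_j$ has a fixed kind and a prescribed boundary $b_j(v_1,\dots,v_{j-1})$, built from earlier operations. For instance, the premises of application are $\Gamma$, $A$, $B$, a term of $\Pi x{:}A.B$, and a term of $A$. A tuple $\bar c$ of items of the right kinds is *admissible* if $\partial c_j=b_j(c_1,\dots,c_{j-1})$ for all $j$.

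*Slices.* For a context $\Theta$, the slice $\mathcal C/\Theta$ is the kernel algebra obtained by treating the variables of $\Theta$ as parameters. Its contexts are the telescopes over $\Theta$, and its substitutions fix $\Theta$. By stability under substitution, each $\varphi:\Xi\to\Theta$ induces a morphism $\varphi^*:\mathcal C/\Theta\to\mathcal C/\Xi$, functorially in $\varphi$. We identify $\mathcal C/\diamond$ with $\mathcal C$.

**Definition 2.2 (UIP and closed reflection).** A kernel algebra has *UIP* if $\mathsf{Id}\,(\mathsf{Id}\,A\,a\,a)\,e\,(\mathsf{refl}\,a)$ is inhabited for every term $e:\mathsf{Id}\,A\,a\,a$ in every context. It has *closed UIP* if this holds in the empty context. It has *closed reflection* if every closed $e:\mathsf{Id}\,A\,a\,b$ satisfies $a=b$ and $e=\mathsf{refl}\,a$.

UIP follows from its instances in the contexts $(X:\mathsf{Sort}\,n,\ x:X,\ e:\mathsf{Id}\,X\,x\,x)$. It therefore passes from the source of a morphism to its target.

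### 2.2 The Eigenius Kernel as an Algebra

We use three facts about the declarative kernel of [23, §§2–3] over a well-formed environment $\mathcal E$. Its conversion $\equiv$ is an equivalence relation and a congruence for the term formers and substitution [23, Theorem 2.4(2)]. Typing is preserved by weakening, and typing is preserved by well-typed substitution. The last two are the usual inductions on derivations. We instantiate universe levels at numerals.

**Proposition 2.3 (Term algebra).** *The well-typed Eigenius expressions over $\mathcal E$, modulo $\equiv$, form a kernel algebra $\mathcal K_{\mathcal E}$. If $\mathcal E$ declares $\mathsf{irrel}$, then $\mathcal K_{\mathcal E}$ has UIP.*

*Proof.* A context is a well-formed context together with a level $m_j$ for each entry, such that $A_j:\mathsf{Sort}\,m_j$ is derivable. A type of level $n$ is an expression $A$ with $\Gamma\vdash A:\mathsf{Sort}\,n$. Its terms are the $a$ with $\Gamma\vdash a:A$. Substitutions are well-typed lists of terms. All are taken modulo componentwise $\equiv$.

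The conversion rule makes the identity a well-typed substitution between convertible contexts, so these sets do not depend on representatives. The typing rules supply the operations, with the motive of $\mathsf J$ passed as an abstraction. The operations respect $\equiv$ by congruence. Each required equation is a law of syntactic substitution or a contraction. Identity types are propositions, so $\mathsf{irrel}$ gives UIP. ∎

The remaining features of the kernel are present as items and equations. A recursor is a closed term, and its $\iota$-rule is an equation in the context of its variables. A subsumption $A\preceq B$ gives the term $x:A\vdash x:B$. Cumulativity gives $X:\mathsf{Sort}\,m\vdash X:\mathsf{Sort}\,n$ for $1\le m\le n$.

### 2.3 Extensions & Conservativity

An *equation* of $\mathcal C$ is a pair of terms of the same type, written $\epsilon=(\Gamma\vdash a\equiv b:A)$. Its *closure* is the closed type

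$$\mathsf{cl}(\epsilon):=\mathsf{Id}\ (\Pi\Gamma.A)\ (\lambda\Gamma.a)\ (\lambda\Gamma.b).$$

**Definition 2.4 (Extension).** For a set $E$ of equations, $i:\mathcal C\to\mathcal C[E]$ is the universal morphism that identifies the two sides of each member of $E$. A morphism $f$ is *conservative* if a type $A$ is inhabited whenever $fA$ is.

By abstraction and application, it suffices to test conservativity on closed types.

The algebra $\mathcal C[E]$ exists because every generalized algebraic theory has an initial model, consisting of its derivable expressions modulo derivable equality [9]. Extend the theory of kernel algebras by a constant for each item of $\mathcal C$, the equations true in $\mathcal C$, and $E$. Thus $\mathcal C[E]$ is the annotated calculus in which all judgments of $\mathcal C$ may be used, and in which conversion is a congruence containing $E$ and closed under substitution. The recursors of $\mathcal C$, with their computation rules, apply also to types and terms that become well formed only through $E$.

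With $\mathsf{Prop}:=\mathsf{Sort}\,0$, Def-PI is the single equation

$$\mathsf{PI}:=(P:\mathsf{Prop},\ p:P,\ p':P\ \vdash\ p\equiv p':P).$$

Every instance of the rule in $\mathcal C[\mathsf{PI}]$ is a substitution instance of this equation.

## 3 Closed Equality & the Reflection Quotient

In this section $\mathcal C$ is a kernel algebra with closed UIP.

### 3.1 Equality of Points

A *point* of a context $\Theta$ is a substitution $\diamond\to\Theta$, that is, a well-typed list of closed terms.

By recursion on $\Theta$ we define a closed type $|\Theta|$, a term $\mathsf{pack}:|\Theta|$ over $\Theta$, and a substitution $\mathsf{unpack}:(z:|\Theta|)\to\Theta$. For $\diamond$, take the type $\mathsf{Sort}\,1$ and the term $\mathsf{Sort}\,0$. For an extension, put

$$|\Theta,y{:}Y|:=\Sigma z{:}|\Theta|.\,Y[\mathsf{unpack}\,z],$$

$$\mathsf{pack}(\theta,y):=\langle\mathsf{pack}\,\theta,y\rangle,\qquad \mathsf{unpack}\,w:=(\mathsf{unpack}(\mathsf{fst}\,w),\ \mathsf{snd}\,w).$$

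The projection laws give $\mathsf{unpack}\circ\mathsf{pack}=\mathrm{id}$. For points of $\Theta$, write $\theta\approx\theta'$ if $\mathsf{pack}\,\theta$ and $\mathsf{pack}\,\theta'$ are provably equal.

**Lemma 3.1 (Transport, cancellation and pasting).**

1. *The relation $\approx$ is an equivalence relation. If $\theta\approx\theta'$, then $\varphi\theta\approx\varphi\theta'$ for every $\varphi:\Theta\to\Xi$.*
2. *Transport: Let $Y$ be a telescope over $\Theta$, let $(\theta,y)$ be a point of $(\Theta,Y)$, and let $\theta\approx\theta'$. Then $(\theta,y)\approx(\theta',y')$ for some $y'$.*
3. *Cancellation: If $Y$ is a type over $\Theta$, then $(\theta,y)\approx(\theta,y')$ if and only if $y$ and $y'$ are provably equal in $Y[\theta]$.*
4. *Pasting: Let $\varphi:\Theta\to\Xi$, and let $Y$ be a telescope over $\Xi$. If $\theta\approx\theta'$ and $(\varphi\theta,y)\approx(\varphi\theta',y')$, then $(\theta,y)\approx(\theta',y')$ as points of $(\Theta,Y[\varphi])$.*

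*Proof.* (1) Symmetry, transitivity and congruence for $\mathsf{Id}$ follow from $\mathsf J$. Apply congruence to $z\mapsto\mathsf{pack}(\varphi(\mathsf{unpack}\,z))$.

For (2) and (3), let $Y$ be a single type. Write $u=\mathsf{pack}\,\theta$ and $Y_v=Y[\mathsf{unpack}\,v]$.

(2) Eliminate the proof of $\mathsf{Id}\,u\,(\mathsf{pack}\,\theta')$ with motive

$$v\ \mapsto\ \Sigma y'{:}Y_v.\ \mathsf{Id}\,\langle u,y\rangle\,\langle v,y'\rangle$$

and base case $\langle y,\mathsf{refl}\rangle$. The two projections of the result are the required term and proof. For a telescope, iterate.

(3) Right to left is congruence. For the converse, let $\mathsf{tr}(h,y)$ denote transport in the family $Y_v$. Eliminate the proof of $\mathsf{Id}\,\langle u,y\rangle\,\langle u,y'\rangle$ with motive

$$w\ \mapsto\ \Sigma h{:}\mathsf{Id}\,u\,(\mathsf{fst}\,w).\ \mathsf{Id}\,(\mathsf{tr}(h,y))\,(\mathsf{snd}\,w)$$

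and base case $\langle\mathsf{refl},\mathsf{refl}\rangle$. We obtain a closed $h:\mathsf{Id}\,u\,u$ such that $\mathsf{tr}(h,y)$ is provably equal to $y'$. By closed UIP, $h$ is provably equal to $\mathsf{refl}$. So $\mathsf{tr}(h,y)$ is also provably equal to $y$.

(4) First let $Y$ be a type. By (2), choose $y''$ with $(\theta,y)\approx(\theta',y'')$. By (1) and the hypothesis,

$$(\varphi\theta',y'')\approx(\varphi\theta,y)\approx(\varphi\theta',y').$$

By (3), $y''$ and $y'$ are provably equal. By (3) again, $(\theta',y'')\approx(\theta',y')$, and transitivity concludes.

For a telescope $(Y_0,Z)$, project the hypothesis to $Y_0$ and use induction on its length. Then apply the case of a type to $Z$ and the induced substitution $(\Theta,Y_0[\varphi])\to(\Xi,Y_0)$. ∎

### 3.2 Classifiers & Names

We now represent items by points. To each kind $\kappa$ we assign a context $U_\kappa$, its *classifier*, and a *generic item* $g_\kappa$ of $\mathcal C/U_\kappa$. To each item $c$ of kind $\kappa$ in a slice $\mathcal C/\Theta$ we assign a substitution $\ulcorner c\urcorner:\Theta\to U_\kappa$, its *name*.

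Table 1 gives the definition, by recursion on the length of contexts. There $U_c$ abbreviates the classifier of the kind of $c$. The generic contexts for the kinds of $\Gamma$ and $\Delta$ are $G$, with variables $\bar x$, and $H$, with variables $\bar y$.

**Table 1.** Classifiers, generic items and names.

| Item | Classifier | Generic item | Name |
|---|---|---|---|
| empty context | $\diamond$ | empty context | $()$ |
| type $A$ of level $n$ over $\Gamma$ | $U_\Gamma,\ X:\Pi G.\,\mathsf{Sort}\,n$ | $X\,\bar x$ | $\ulcorner\Gamma\urcorner,\ \lambda\Gamma.A$ |
| context $(\Gamma,x:A)$ | $U_A$ | $G,\ x:X\,\bar x$ | $\ulcorner A\urcorner$ |
| term $a:A$ over $\Gamma$ | $U_A,\ t:\Pi G.\,X\,\bar x$ | $t\,\bar x$ | $\ulcorner A\urcorner,\ \lambda\Gamma.a$ |
| $(a_1,\dots,a_r):\Delta\to\Gamma$ | $U_\Delta,\ U_\Gamma,\ s_1,\dots,s_r$ | $(s_1\bar y,\dots,s_r\bar y)$ | $\ulcorner\Delta\urcorner,\ulcorner\Gamma\urcorner,\lambda\Delta.a_1,\dots,\lambda\Delta.a_r$ |

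In the last row, $s_j$ has type $\Pi H.\,X_j\,(s_1\bar y)\cdots(s_{j-1}\bar y)$, where $X_1,\dots,X_r$ are the variables of $U_\Gamma$.

For example, the name of $x:A\vdash b:B$ is the point $(A,\ \lambda x.B,\ \lambda x.b)$ of

$$X_1:\mathsf{Sort}\,m,\quad X_2:X_1\to\mathsf{Sort}\,n,\quad t:\Pi x{:}X_1.\,X_2\,x.$$

The classifier and name of a boundary are the concatenations of those of its components. By construction, $U_\kappa=(U_{\partial\kappa},Y_\kappa)$ for a telescope $Y_\kappa$. The boundary of $g_\kappa$ consists of the generic items of the boundary kinds, weakened.

**Lemma 3.2 (Names).** *Names are well typed, and for every item $c$ of kind $\kappa$ in a slice:*

1. *$\ulcorner c\urcorner$ extends $\ulcorner\partial c\urcorner$;*
2. *$\ulcorner c\urcorner^*g_\kappa=c$;*
3. *$\ulcorner\varphi^*c\urcorner=\ulcorner c\urcorner\circ\varphi$.*

*Proof.* Follow the recursion. Part (1) holds by definition. By (2) for $\Gamma$, substituting $\ulcorner\Gamma\urcorner$ in $\Pi G.\,\mathsf{Sort}\,n$ gives $\Pi\Gamma.\,\mathsf{Sort}\,n$. So the name of $A$ is well typed, and it sends $X\,\bar x$ to $(\lambda\Gamma.A)\,\bar x=A$. This also proves (2) for $(\Gamma,x:A)$.

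The same calculation applies to terms. For substitutions it applies successively to each component, since the type of $s_j$ becomes $\Pi\Delta.\,A_j[a_1,\dots,a_{j-1}]$. Part (3) is stability of $\lambda$ under substitution. ∎

We do not claim that every point of $U_\kappa$ is a name. That would require $\eta$, and we will not need it.

**Definition 3.3 (Similarity).** Items $c,c'$ of $\mathcal C$ are *similar*, written $c\sim c'$, if they have the same kind and $\ulcorner c\urcorner\approx\ulcorner c'\urcorner$. Boundaries are similar if their components are.

By Lemmas 3.1(1) and 3.2(1), similarity is an equivalence relation and similar items have similar boundaries.

**Lemma 3.4 (Properties of similarity).**

1. *If $\theta\approx\theta'$ are points of $\Theta$ and $d$ is an item of $\mathcal C/\Theta$, then $\theta^*d\sim\theta'^*d$.*
2. *If $\partial c\sim b'$, then some $c'\sim c$ has boundary exactly $b'$.*
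3. *The two sides of an equation $\epsilon$ are similar if and only if $\mathsf{cl}(\epsilon)$ is inhabited.*

*Proof.* (1) The two names are $\ulcorner d\urcorner\theta$ and $\ulcorner d\urcorner\theta'$. Apply Lemma 3.1(1).

(2) We have $\ulcorner\partial c\urcorner\approx\ulcorner b'\urcorner$. For a boundary with two components, this uses pasting with $\Xi=\diamond$. Transport extends $\ulcorner b'\urcorner$ to a point $\theta'\approx\ulcorner c\urcorner$. Put $c':=\theta'^*g_\kappa$. Its boundary is $b'$ by Lemma 3.2(2), and $c=\ulcorner c\urcorner^*g_\kappa\sim c'$ by (1).

(3) The names are $(\ulcorner A\urcorner,\lambda\Gamma.a)$ and $(\ulcorner A\urcorner,\lambda\Gamma.b)$. Apply cancellation. ∎

### 3.3 The Quotient

The next lemma takes the place of function extensionality.

**Lemma 3.5 (Common family).** *Let $\bar c$ and $\bar c'$ be admissible tuples for the same premise list, with $c_j\sim c'_j$ for all $j$. There are a context $\Theta$, points $\theta\approx\theta'$ of it, and an admissible tuple $\bar d$ in $\mathcal C/\Theta$ such that*

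$$\theta^*\bar d=\bar c\qquad\text{and}\qquad\theta'^*\bar d=\bar c'.$$

*Consequently $o(\bar c)\sim o(\bar c')$ for every operation $o$ with this premise list.*

*Proof.* Induct on the length of the list, starting with $\Theta=\diamond$. Suppose $\Theta,\theta,\theta'$ and $d_1,\dots,d_{j-1}$ have been constructed. Let $\kappa$ be the kind of the next premise, and put

$$b:=b_j(d_1,\dots,d_{j-1}),\qquad \varphi:=\ulcorner b\urcorner:\Theta\to U_{\partial\kappa}.$$

Since $\theta^*$ and $\theta'^*$ are morphisms, $\theta^*b=\partial c_j$ and $\theta'^*b=\partial c'_j$. By Lemma 3.2(1) and (3), there are lists $y,y'$ with

$$\ulcorner c_j\urcorner=(\varphi\theta,y),\qquad\ulcorner c'_j\urcorner=(\varphi\theta',y').$$

These points are related by $\approx$, because $c_j\sim c'_j$. Pasting gives $(\theta,y)\approx(\theta',y')$ in $\Theta^+:=(\Theta,Y_\kappa[\varphi])$.

Let $\varphi^+:\Theta^+\to U_\kappa$ extend $\varphi$ by the new variables. Weaken $d_1,\dots,d_{j-1}$ to $\Theta^+$, and put $d_j:=(\varphi^+)^*g_\kappa$. By Lemma 3.2(2), the boundary of $d_j$ is the weakening of $b$, so the longer tuple is admissible. Moreover

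$$(\theta,y)^*d_j=\ulcorner c_j\urcorner^*g_\kappa=c_j,$$

and likewise $(\theta',y')^*d_j=c'_j$. This completes the induction.

Finally, $o(\bar c)=\theta^*o(\bar d)\sim\theta'^*o(\bar d)=o(\bar c')$ by Lemma 3.4(1). ∎

**Theorem 3.6 (Conservativity of closed reflection).** *Let $\mathcal C$ be a kernel algebra with closed UIP. Its similarity classes form a kernel algebra $Q\mathcal C$, and the class map $\mathsf q:\mathcal C\to Q\mathcal C$ is a morphism with the following properties.*

1. *Lifting: Every item with boundary $\mathsf q b$ is the image of an item with boundary $b$. In particular, $\mathsf q$ is conservative.*
2. *Equations: $\mathsf q$ identifies the sides of $\epsilon$ if and only if $\mathsf{cl}(\epsilon)$ is inhabited in $\mathcal C$.*
3. *Reflection: $Q\mathcal C$ has closed reflection.*
4. *Universality: Every morphism out of $\mathcal C$ that identifies provably equal closed terms factors uniquely through $\mathsf q$.*

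*Conversely, a kernel algebra that has a conservative morphism to an algebra with closed reflection has closed UIP.*

*Proof.* Define the boundary of a class by $\partial(\mathsf qc):=\mathsf q(\partial c)$. Lemma 3.4(2) is then the lifting property.

We go through the operations and equations in their listed order. We maintain that the classes model those already treated, and that $\mathsf q$ preserves the operations among them. Any admissible tuple of classes for the next premise list has an admissible tuple of representatives. Indeed, once $c_1,\dots,c_{j-1}$ are chosen, the $j$-th class has boundary $\mathsf q(b_j(c_1,\dots,c_{j-1}))$, and lifting supplies $c_j$.

For an operation, put $o(\mathsf q\bar c):=\mathsf q(o(\bar c))$. This is independent of the admissible representatives by Lemma 3.5, and it has the prescribed boundary. An equation holds for the classes because it holds for their representatives. So $Q\mathcal C$ is a kernel algebra and $\mathsf q$ is a morphism. This proves (1), and (2) is Lemma 3.4(3).

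(3) Given a closed identity proof $e$ in $Q\mathcal C$, lift its underlying type, its endpoints and then $e$ itself. We obtain provably equal closed terms $a,b:A$, so $\mathsf qa=\mathsf qb$ by (2). Now $e$ has type $\mathsf q(\mathsf{Id}\,A\,a\,a)$, so it also lifts to a closed term of $\mathsf{Id}\,A\,a\,a$. Closed UIP and (2) give $e=\mathsf{refl}$.

(4) Let $f$ be such a morphism and let $c\sim c'$. Then $f$ identifies the packed names of $c$ and $c'$. Applying $\mathsf{unpack}$, it identifies the names. Hence

$$fc=(f\ulcorner c\urcorner)^*(fg_\kappa)=(f\ulcorner c'\urcorner)^*(fg_\kappa)=fc'.$$

The induced map on classes is a morphism, because admissible tuples lift.

For the converse, let $e:\mathsf{Id}\,A\,a\,a$ be closed. Its image is $\mathsf{refl}$, so the image of $\mathsf{Id}\,e\,\mathsf{refl}$ is inhabited. Apply conservativity. ∎

## 4 Conversion Rules as Axioms

### 4.1 A Deduction Theorem for Conversion

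**Theorem 4.1 (Deduction theorem and conservativity criterion).** *Let $\mathcal C$ be a kernel algebra with UIP, and let $E$ be a set of equations of $\mathcal C$.*

1. *Deduction: A closed type $A$ of $\mathcal C$ is inhabited in $\mathcal C[E]$ if and only if*
$$\mathsf{cl}(\epsilon_1)\to\cdots\to\mathsf{cl}(\epsilon_k)\to A$$
*is inhabited in $\mathcal C$ for some $\epsilon_1,\dots,\epsilon_k\in E$.*
2. *Criterion: The extension $i:\mathcal C\to\mathcal C[E]$ is conservative if and only if $\mathsf{cl}(\epsilon)$ is inhabited in $\mathcal C$ for every $\epsilon\in E$.*
3. *Greatest conversion: Any union of conservative sets of equations is conservative. The greatest such set $E_{\max}$ satisfies $\mathcal C[E_{\max}]\cong Q\mathcal C$.*
4. *No new terms: If $i$ is conservative, every closed term of a type $iA$ is provably equal to $ia$ for some closed $a:A$.*

*Proof.* (1) In $\mathcal C[E]$, reflexivity inhabits the closure of each member of $E$. This proves the implication from right to left.

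Conversely, a derivation of a term of $A$ uses only a finite set $E_0=\{\epsilon_1,\dots,\epsilon_k\}\subseteq E$. Let

$$\Theta:=(h_1:\mathsf{cl}(\epsilon_1),\ \dots,\ h_k:\mathsf{cl}(\epsilon_k)).$$

The slice $\mathcal C/\Theta$ has closed UIP. Consider weakening followed by its quotient:

$$\mathcal C\longrightarrow\mathcal C/\Theta\longrightarrow Q(\mathcal C/\Theta).$$

Each $h_j$ is a closed term of the slice. By Theorem 3.6(2), the composite identifies the sides of every $\epsilon_j$, so it factors through $\mathcal C[E_0]$. The image of $A$ is therefore inhabited. Lifting gives a term of $A$ over $\Theta$, and we abstract over $\Theta$.

(2) If all closures are inhabited, apply (1). If $i$ is conservative, the closures are inhabited in $\mathcal C$ because they are inhabited in $\mathcal C[E]$.

(3) By (2), conservativity is a condition on each equation separately. Theorem 3.6(2) gives a morphism $\mathcal C[E_{\max}]\to Q\mathcal C$ under $\mathcal C$. The set $E_{\max}$ contains every equation between provably equal closed terms, so Theorem 3.6(4) gives a morphism in the other direction. The two are inverse by the uniqueness in the universal properties.

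(4) By (2), $\mathsf q=f\circ i$ for some $f:\mathcal C[E]\to Q\mathcal C$. The algebra $\mathcal C[E]$ inherits UIP, so it has its own quotient map $\mathsf q'$. By universality, $\mathsf q'\circ i=h\circ\mathsf q$ for some $h$. It follows that $\mathsf q'=h\circ f$.

Given a closed $t:iA$, lift $ft$ to a closed $a:A$. Then $\mathsf q'(ia)=h(\mathsf qa)=h(ft)=\mathsf q't$. Apply Theorem 3.6(2) to $\mathcal C[E]$. ∎

Taking $A=\mathsf{Sort}\,n$ in (4) shows that a conservative extension adds no new closed types either, up to provable equality.

Call $\mathcal C$ *extensional* if, whenever $\mathsf{Id}\,B\,a\,b$ is inhabited over $(\Gamma,x:A)$, the type $\mathsf{Id}\,(\lambda x.a)\,(\lambda x.b)$ is inhabited over $\Gamma$. The function extensionality axiom implies this property.

**Corollary 4.2 (Hofmann's theorem as a special case).** *Let $\mathcal C$ have UIP. Then $Q\mathcal C$ has equality reflection in all contexts if and only if $\mathcal C$ is extensional.*

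*Proof.* Suppose $\mathcal C$ is extensional. Lift an identity proof of $Q\mathcal C$ to $\Gamma\vdash e:\mathsf{Id}\,A\,a\,b$. One use of extensionality for each variable of $\Gamma$ inhabits the closure, so $\mathsf qa=\mathsf qb$. Conversely, reflection gives $\mathsf q(\lambda x.a)=\mathsf q(\lambda x.b)$ whenever $\mathsf{Id}\,B\,a\,b$ is inhabited, and $\mathsf q$ is conservative. ∎

*Why UIP is needed.* In homotopy type theory, the equation $X,\ x,\ y,\ e:\mathsf{Id}\,X\,x\,y\vdash x\equiv y$ has a provable closure, by function extensionality. Adding it yields reflection and hence UIP, so the criterion fails there.

### 4.2 Definitional Proof Irrelevance

**Theorem 4.3 (Conservativity of Def-PI).**

1. *Let $\mathcal C$ be a kernel algebra with UIP in which $\ell_\Pi(m,0)=0$ for all $m$. Then $\mathcal C\to\mathcal C[\mathsf{PI}]$ is conservative if and only if the type of $\mathsf{irrel}$ is inhabited in $\mathcal C$.*
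2. *Let $\mathcal E$ be any well-formed Eigenius environment that declares $\mathsf{irrel}$, and let $\Gamma\vdash A:\mathsf{Sort}\,n$ in Eigenius. If $A$ is inhabited in the annotated extension $\mathcal K_{\mathcal E}[\mathsf{PI}]$, then $\Gamma\vdash t:A$ in Eigenius for some $t$. Moreover, every closed proposition of the extension is provably equal to the image of an Eigenius proposition.*

*Proof.* (1) The type $W:=\Pi P{:}\mathsf{Prop}.\,P\to P\to P$ is itself a proposition. Hence

$$\mathsf{irrel}\ W\ (\lambda P\,p\,p'.\,p)\ (\lambda P\,p\,p'.\,p')\ :\ \mathsf{cl}(\mathsf{PI}),$$

and Theorem 4.1(2) applies. Conversely, $\lambda P\,p\,p'.\,\mathsf{refl}\,p$ has the type of $\mathsf{irrel}$ in $\mathcal C[\mathsf{PI}]$.

(2) Combine (1) with Proposition 2.3 and Theorem 4.1(4). ∎

The theorem covers the consequences of Def-PI for large elimination. In the extension, $\mathsf J$ computes on any proof of $\mathsf{Id}\,A\,a\,a$, and accessibility recursion unfolds on any proof.

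It also bears on retraction of premises, a central concern of [23]. Applied to $\phi_1\to\cdots\to\phi_k\to\psi$, it shows that the same sets of premises suffice for a conclusion $\psi$ under both designs. A conclusion remains provable after a retraction under one design exactly when it does under the other.

### 4.3 The Cost in Proof Size

The two designs have the same theorems, but the size of their proof terms can differ without computable bound. The argument adapts Carneiro's undecidability construction [7].

**Proposition 4.4 (No computable bound).** *Let $\mathcal E$ be a finite consistent environment that declares $\mathsf{irrel}$, $\mathsf{False}$, $\mathsf{Bool}$, $\mathsf{Nat}$ and $\mathsf{Acc}$. Fix a sound and terminating checker for Eigenius proofs. There is no computable function $B$ such that every closed Eigenius proposition of size $s$ that is proved by $\mathsf{refl}$ in $\mathcal K_{\mathcal E}[\mathsf{PI}]$ has an accepted proof of size at most $B(s)$.*

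*Proof.* For a Turing machine $M$ with Boolean output, define $\mathsf{run},\mathsf{out}:\mathsf{Nat}\to\mathsf{Bool}$ by primitive recursion. The first says whether $M$ is still running after $n$ steps. The second returns its output if it has stopped. Put

$$R\,y\,x:=\mathsf{Id}\,\mathsf{Nat}\,y\,(x+1)\times\mathsf{Id}\,\mathsf{Bool}\,(\mathsf{run}\,x)\,\mathsf{true}.$$

Define $F:\Pi x.\,\mathsf{Acc}\,R\,x\to\mathsf{Bool}$ by accessibility recursion and dependent case analysis on $\mathsf{run}\,x$. In the true case it calls itself at $x+1$, and in the false case it returns $\mathsf{out}\,x$. Let

$$\phi_M:=\mathsf{Id}\ (\mathsf{Acc}\,R\,0\to\mathsf{Bool})\ (\lambda a.\,F\,0\,a)\ (\lambda a.\,\mathsf{true}).$$

From any $a:\mathsf{Acc}\,R\,n$, the recursor extracts some $h:\Pi y.\,R\,y\,n\to\mathsf{Acc}\,R\,y$, and Def-PI gives $a=\mathsf{intro}\,n\,h$. So $F$ unfolds at every numeral. If $M$ halts with output $v$, then $\lambda a.\,F\,0\,a=\lambda a.\,v$ in the extension. In that case $\mathsf{Acc}\,R\,0$ also has a closed proof, built downwards from the halting time.

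If $v=\mathsf{true}$, reflexivity proves $\phi_M$ in the extension. If $v=\mathsf{false}$, the extension refutes $\phi_M$. By Theorem 4.3 so does Eigenius, and by consistency $\phi_M$ has no accepted proof.

Given $B$, we could check the finitely many terms within the bound, up to renaming. This would decide a set that contains all machines halting with $\mathsf{true}$ and none halting with $\mathsf{false}$. Those two sets are recursively inseparable. ∎

## 5 Exactness & Separation

We now identify the greatest conservative conversion of the Calculus of Inductive Constructions with $\mathsf{irrel}$. This section concerns the calculus with typed conversion, without cumulativity, and without further axioms. We work in ZFC with Grothendieck universes $\omega\in V_1\in V_2\in\cdots$.

### 5.1 Def-PI Is the Greatest Conservative Conversion

Take the level functions of Eigenius. Let $\mathcal T$ be the kernel algebra freely generated by $\mathsf{irrel}$ and a sequence of inductive families. A family $D:\Pi\bar p.\,\Pi\bar\imath.\,\mathsf{Sort}\,\ell$ has constructors

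$$c_k:\Pi\bar p.\ \Pi\bar y{:}\Delta_k.\ \Pi\bar z.\ D\,\bar p\,\bar t_k,\qquad z_j:\Pi\bar u{:}\Theta_{kj}.\ D\,\bar p\,\bar s_{kj}.$$

Here $\Delta_k,\Theta_{kj},\bar s_{kj},\bar t_k$ use only earlier declarations and do not mention $\bar z$. If $\ell>0$, all entries of $\Delta_k$ and $\Theta_{kj}$ have level at most $\ell$.

The family has a dependent recursor for each motive level, with the equations

$$\mathsf{rec}\,\bar p\,C\,\bar f\,\bar t_k\,(c_k\,\bar p\,\bar y\,\bar z)\ =\ f_k\,\bar y\,\bar z\,\bigl(\lambda\bar u.\ \mathsf{rec}\,\bar p\,C\,\bar f\,\bar s_{kj}\,(z_j\,\bar u)\bigr)_j.\tag{$\iota$}$$

If $\ell=0$, the motive must have level $0$ unless $D$ is a *subsingleton*. This means that $D$ has at most one constructor, and each variable of $\bar y$ is a proof or is one of the indices $\bar t_1$. Accessibility is a subsingleton.

**Theorem 5.1 (Exactness).** *The algebra $\mathcal T[\mathsf{PI}]$ is isomorphic to $Q\mathcal T$ under $\mathcal T$. Consequently, for terms $a,b:A$ of $\mathcal T$ over $\Gamma$, the following are equivalent:*

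1. *$a$ and $b$ are convertible using Def-PI;*
2. *$\lambda\Gamma.a$ and $\lambda\Gamma.b$ are provably equal in $\mathcal T$;*
3. *adding $\Gamma\vdash a\equiv b:A$ is conservative over $\mathcal T$.*

*Proof.* Write $\mathcal S:=\mathcal T[\mathsf{PI}]$. Since $\mathsf{cl}(\mathsf{PI})$ is inhabited, there is a morphism $\mathcal S\to Q\mathcal T$ under $\mathcal T$. It suffices to show that $\mathcal S$ has closed reflection. Theorem 3.6(4) then supplies the inverse, and the equivalences follow from Theorems 3.6(2) and 4.1(2). We use proof-relevant computability predicates [10, 15].

*The glued algebra.* Code the countably many items of $\mathcal S$ by natural numbers, and put $V_0:=\{\emptyset,\{*\}\}$ with $*=\emptyset$. We build an algebra $\mathcal G$ with a projection to $\mathcal S$. Its contexts are lists of its types, and its substitutions are lists of its terms.

A type of level $n$ is a type $A$ of $\mathcal S$ together with sets $A^\bullet(\hat\gamma,a)\in V_n$. Here $\hat\gamma$ ranges over the computable points of the context, $\gamma$ is the underlying point, and $a$ ranges over the closed terms of $A[\gamma]$. A *computable element* is a pair $\hat a=(a,a^\bullet)$ with $a^\bullet\in A^\bullet(\hat\gamma,a)$. A *computable point* is a list of computable elements. A term of $\mathcal G$ is a term $t$ of $\mathcal S$ together with witnesses $t^\bullet(\hat\gamma)\in A^\bullet(\hat\gamma,t[\gamma])$.

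Suppressing $\hat\gamma$, define

$$\begin{aligned}
(\mathsf{Sort}\,n)^\bullet(A)&:=\{\text{functions from the closed terms of }A\text{ to }V_n\},\\
(\Pi x{:}A.B)^\bullet(f)&:=\textstyle\prod_{\hat a}B^\bullet(\hat a,f\,a),\\
(\Sigma x{:}A.B)^\bullet(w)&:=\textstyle\sum_{a^\bullet\in A^\bullet(\mathsf{fst}\,w)}B^\bullet((\mathsf{fst}\,w,a^\bullet),\mathsf{snd}\,w),\\
(\mathsf{Id}\,A\,a\,b)^\bullet(e)&:=\{*\mid\hat a=\hat b\}.
\end{aligned}$$

A product or sum of level $0$ has at most one element, and we replace it by the member of $V_0$ in bijection with it. At positive levels the sets lie in the required universe.

Abstraction, application, pairing and projections act on witnesses by the corresponding set operations, so their equations hold. The witness of $\mathsf{refl}$ is $*$. For $\mathsf J$, a computable identity proof $\hat e$ gives $\hat a=\hat b$, and then $e=\mathsf{refl}$ by Def-PI. The eliminator thus equals its base case $d$, and we give it the witness $d^\bullet$.

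All of these definitions are pointwise in $\hat\gamma$, and so are stable under substitution. Def-PI holds in $\mathcal G$, because it holds in $\mathcal S$ and every witness of level $0$ is $*$. In particular $\mathsf{irrel}$ is interpreted by $\lambda P\,p\,p'.\,\mathsf{refl}\,p$.

*Inductive families.* Treat the declarations in order, so that the data of $D$ are already interpreted in $\mathcal G$. Fix computable parameters $\hat p$. We define well-founded *trees*, each having an *index* and a *value*. A tree consists of:

- a constructor number $k$ and a computable point $\hat y$ of $\Delta_k$;
- closed terms $\bar z$ for the recursive fields;
- for each $j$ and each computable point $\hat u$ of $\Theta_{kj}$, a subtree $w_j(\hat u)$ with index $\hat s_{kj}(\hat y,\hat u)$ and value $z_j\,\bar u$.

The tree has index $\hat t_k(\hat y)$ and value $c_k\,\bar p\,\bar y\,\bar z$.

If $\ell>0$, let $D^\bullet(\hat p,\hat\imath,x)$ be the set of trees with index $\hat\imath$ and value $x$. It lies in $V_\ell$, because the labels and branching sets do. If $\ell=0$, let it be $\{*\}$ when such a tree exists and $\emptyset$ otherwise. Computable constructor arguments yield a tree, with subtrees chosen if $\ell=0$. This interprets the constructors.

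Given a computable motive and minor premises, define $r(w)$ by recursion on the tree $w$. Apply $f_k^\bullet$ to $\hat y$, to the fields $\bar z$ with the witnesses supplied by the subtrees, and to the recursive calls in $(\iota)$ with witnesses $\hat u\mapsto r(w_j(\hat u))$. Since $(\iota)$ holds in $\mathcal S$, the result witnesses computability of the recursor at the value of $w$. There are three cases.

- If $\ell>0$, a witness of $D$ is a tree. So $r$ interprets the recursor, and $(\iota)$ holds by its definition.
- If $D$ and the motive have level $0$, any tree supplies the witness $*$, and $(\iota)$ is an instance of Def-PI.
- If $D$ is a subsingleton, each index has at most one tree, by induction on trees. Each component of $\hat y$ is determined by Def-PI or by the index, the $\bar z$ are proofs, and the subtrees agree by induction. We apply $r$ to the unique tree, and $(\iota)$ again holds by definition.

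By initiality, the projection $\mathcal G\to\mathcal S$ has a section. A closed $e:\mathsf{Id}\,A\,a\,b$ therefore has a witness. Hence $a=b$, and $e=\mathsf{refl}$ by Def-PI. ∎

### 5.2 Equations That Are Not Conservative

**Proposition 5.2 (Separation from extensionality).** *Suppose the families of $\mathcal T$ include $\mathsf{Bool}$. Neither of the equations*

$$f:\mathsf{Bool}\to\mathsf{Bool}\ \vdash\ \lambda x.\,f\,x\equiv f,\qquad x:\mathsf{Bool}\ \vdash\ (\mathsf{if}\ x\ \mathsf{then}\ \mathsf{true}\ \mathsf{else}\ \mathsf{false})\equiv x$$

*is conservative over $\mathcal T$. In particular, $\mathcal T$ is not extensional, and full equality reflection is not conservative over it.*

*Proof.* By Theorem 5.1, it suffices to find a model of $\mathcal T[\mathsf{PI}]$ in which both equations fail. We use erasure to the untyped $\lambda\beta$-calculus, as in program extraction [18]. Fix a closed untyped term $\Box$.

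Over a context, consider the untyped terms modulo $\beta$ whose free variables are among its variables of positive level. These serve as the types of each level, and as the terms of every type of positive level. A type of level $0$ has the single term $\Box$, which is also the value of each variable of level $0$. Substitution is untyped substitution.

All type formers return $\Box$, as does every operation whose result is a term of a type of level $0$. Otherwise abstraction and application are untyped, pairs are Church pairs, and $\mathsf J$ returns its base case. This is a kernel algebra satisfying Def-PI.

Interpret each family $D$ as $\Box$. For $\ell>0$, interpret $c_k$ as $\lambda\bar p\,\bar y\,\bar z\,\bar g.\ g_k\,\bar y\,\bar z$. For a motive of positive level, let $R_k$ be the erased right side of $(\iota)$, with a variable $\rho$ in place of $\mathsf{rec}$. If $\ell>0$, interpret $\mathsf{rec}$ as a fixed point of

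$$\lambda\rho\,\bar p\,C\,\bar f\,\bar\imath\,x.\ \ x\ (\lambda\bar y\,\bar z.R_1)\cdots(\lambda\bar y\,\bar z.R_r).$$

For a subsingleton with one constructor, replace the body by $R_1$, reading each field of positive level from its index. The other fields have been erased. For a subsingleton with no constructor, use $\Box$. The equations $(\iota)$ then hold by $\beta$.

The two displayed equations become $\lambda x.\,f\,x=f$ and $x\,\mathsf{true}\,\mathsf{false}=x$. Each relates distinct $\beta$-normal forms, so each fails by the Church–Rosser theorem.

The second equation is provable pointwise in $\mathcal T$ by case analysis, but its closure is not provable. So $\mathcal T$ is not extensional, whereas full reflection would prove that closure. ∎

## 6 Related Work & Conclusion

*Conservativity of reflection.* Hofmann [14] proved his theorem by taking a quotient of the intensional syntax, and we follow that overall plan. Oury [20] and Winterhalter, Sozeau and Tabareau [24] gave syntactic translations. Kapulkin and Li [17] proved a Morita equivalence. All assume function extensionality. Bocquet [5, 6] isolated the notion of a fibrant congruence, and the first step of the proof of Theorem 3.6 is his quotient construction. He also reduces coherence without UIP to acyclicity conditions. Blot et al. [4] replace rewrite rules by axioms in the $\lambda\Pi$-calculus, using an equality with congruence axioms for each constructor. To our knowledge, the congruence of closed names, the conservativity of closed reflection without extensionality, and the criterion of Theorem 4.1 are new.

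*Proof irrelevance.* Lean4Less [21] eliminates Def-PI from Lean proofs by a special case of the extensional-to-intensional translation. Felicissimo et al. [12] compare definitional and propositional unfolding of accessibility in an observational theory, where strict propositions and function extensionality are present on both sides. Theorem 4.3 needs only $\mathsf{irrel}$ in the base theory, and it applies directly to the untyped conversion and subsumption of Eigenius [23].

*Internal representations.* Names are a curried form of the standard model of type theory inside itself [2, 16]. Classifying the premises of a rule by a context is familiar from local universes [19]. Curry's closed equations, which make the $\xi$-rule admissible in combinatory logic [3, §7.3], are an untyped precedent for expressing a rule by closed axioms. The gluing and erasure methods of §5 are standard [10, 15, 18].

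*Scope.* Our extensions are annotated, and their global declarations are checked in the base theory. Relating them to an unannotated Def-PI calculus is a question of definitional inversion [8], which we do not address. Theorem 5.1 is proved for $\mathcal T$, not for the cumulative Eigenius kernel. We neither use nor settle the normalization conjecture of [23].

*Conclusion.* With universes and UIP, the logical content of a conversion rule is its closure. A proposed rule can therefore be certified conservative by one ordinary proof, and certified rules can be combined freely. For proof irrelevance that proof is a single instance of $\mathsf{irrel}$. Keeping proofs distinct under conversion can make proof terms longer, but it loses no theorem of the annotated Def-PI extension.

## References

1. A. Abel and T. Coquand. Failure of normalization in impredicative type theory with proof-irrelevant propositional equality. *LMCS* 16(2), 2020.
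2. T. Altenkirch and A. Kaposi. Type theory in type theory using quotient inductive types. *POPL*, 2016.
3. H. Barendregt. *The Lambda Calculus: Its Syntax and Semantics*. North-Holland, 1984.
4. V. Blot, G. Dowek, T. Traversié and T. Winterhalter. From rewrite rules to axioms in the λΠ-calculus modulo theory. arXiv:2402.09024, 2024.
5. R. Bocquet. Coherence of strict equalities in dependent type theories. arXiv:2010.14166, 2020.
6. R. Bocquet. Towards coherence theorems for equational extensions of type theories. arXiv:2304.10343, 2023.
7. M. Carneiro. *The Type Theory of Lean*. Master's thesis, Carnegie Mellon University, 2019.
8. M. Carneiro, T. Coquand, A. Frabetti Mathieu, M. Lennon-Bertrand, P.-A. Melliès and S. Weirich. Definitional inversion, without normalisation. arXiv:2607.13662, 2026.
9. J. Cartmell. Generalised algebraic theories and contextual categories. *Annals of Pure and Applied Logic* 32, 1986.
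10. T. Coquand. Canonicity and normalization for dependent type theory. *Theoretical Computer Science* 777, 2019.
11. P. Dybjer. Internal type theory. *TYPES*, 1995.
12. T. Felicissimo, Y. Leray, L. Pujet, N. Tabareau, É. Tanter and T. Winterhalter. Definitional proof irrelevance made accessible. *LICS*, 2026.
13. G. Gilbert, J. Cockx, M. Sozeau and N. Tabareau. Definitional proof-irrelevance without K. *POPL*, 2019.
14. M. Hofmann. Conservativity of equality reflection over intensional type theory. *TYPES*, 1995.
15. A. Kaposi, S. Huber and C. Sattler. Gluing for type theory. *FSCD*, 2019.
16. A. Kaposi, A. Kovács and N. Kraus. Shallow embedding of type theory is morally correct. arXiv:1907.07562, 2019.
17. K. Kapulkin and Y. Li. Extensional concepts in intensional type theory, revisited. arXiv:2310.05706, 2023.
18. P. Letouzey. A new extraction for Coq. *TYPES*, 2002.
19. P. L. Lumsdaine and M. A. Warren. The local universes model: an overlooked coherence construction for dependent type theories. *ACM TOCL* 16(3), 2015.
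20. N. Oury. Extensionality in the Calculus of Constructions. *TPHOLs*, 2005.
21. R. Vaishnav. Lean4Less: eliminating definitional equalities from Lean via an extensional-to-intensional translation. 2025.
22. B. Werner. On the strength of proof-irrelevant type theories. *LMCS* 4(3), 2008.
23. H.-M. Will. Typed knowledge over constructive institutions: a proof-relevant type theory for verified science. arXiv preprint, November 2026.
24. T. Winterhalter, M. Sozeau and N. Tabareau. Eliminating reflection from type theory. *CPP*, 2019.
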